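# A reversed Liu-Storey scheme for monotone equations without hyperplane projections

Claude

*Autonomous unpublished manuscript*

**Abstract**

Conjugate gradient schemes for monotone equations follow each line search with a projection onto a separating hyperplane. The three-term Liu-Storey (LS) direction of Kiri, Waziri and Ahmed (2023) contains a skew-symmetric correction, and we ask whether this correction can do the work of the projection. We multiply it by a factor $\theta$ and accept the trial point as the next iterate. For $\theta\ge0$, which includes the published sign, no positive step sizes give convergence on a plane rotation. A constant step that solves all solvable $L$-Lipschitz monotone systems exists exactly when $\theta<-\bar\gamma/2$, where $\bar\gamma$ is the largest value of the spectral parameter. For small steps the $N$th residual is then $O(N^{-1/2})$, uniformly in the dimension. For $\theta<-\bar\gamma$, a backtracking version converges on every solvable continuous monotone system, and a penalty term covers convex constraints. The proofs rest on an exact identity: the reversed scheme performs the hyperplane projections on a sequence that it never computes. Finally, a truncated variant with one evaluation per iteration converges for every step $t<1/L$, which is the largest range compatible with the descent condition $F_k^Td_k\le-\|F_k\|^2$.

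**AMS subject classifications (2020):** Primary 65H10; Secondary 47H05, 90C30.

**Keywords:** Nonlinear monotone equations; Three-term conjugate gradient method; Projection method; Optimistic method; Convex constraint.

## 1 Introduction

We study the system
$$F(x)=0,\qquad x\in\Phi, \tag{1}$$
where $\Phi\subseteq\mathbf R^n$ is nonempty, closed and convex, and $F:\mathbf R^n\to\mathbf R^n$ is continuous and satisfies
$$(F(x)-F(y))^T(x-y)\ge\mu\|x-y\|^2,\qquad\forall x,y\in\mathbf R^n, \tag{2}$$
with $\mu\ge0$. Thus $F$ is monotone, and it is strongly monotone if $\mu>0$.

Derivative-free conjugate gradient (CG) methods for (1), such as those in [7, 10], compute a direction $d_k$ and a trial point $z_k=x_k+t_kd_k$. They then take the step of Solodov and Svaiter [19],
$$x_{k+1}=P_\Phi\Big[x_k-\varsigma\frac{F(z_k)^T(x_k-z_k)}{\|F(z_k)\|^2}F(z_k)\Big],\qquad 0<\varsigma<2. \tag{3}$$
This step is the source of global convergence, and it costs a second evaluation of $F$. Without it, CG methods for equations have been analysed under additional structure, such as a symmetric Jacobian [8].

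Write $F_k=F(x_k)$, $s_k=x_{k+1}-x_k$, $y_k=F_{k+1}-F_k$ and $\bar y_k=y_k+rs_k$. The modification of the LS direction [11] due to Kiri, Waziri and Ahmed [7] is the case $\theta=1$ of
$$d_k=-\gamma_kF_k+n_k,\qquad n_k=\theta\,\frac{(F_k^T\bar y_{k-1})d_{k-1}-(F_k^Td_{k-1})\bar y_{k-1}}{D_k}, \tag{4}$$
where $D_k=\max\{-d_{k-1}^TF_{k-1},\ \zeta_1\|\bar y_{k-1}\|\|d_{k-1}\|\}$ and
$$\gamma_k=\max\Big\{\frac{\zeta_2\|s_{k-1}\|^2}{s_{k-1}^T\bar y_{k-1}},\ \zeta_3\Big\}. \tag{5}$$
Here $r,\zeta_1,\zeta_2,\zeta_3$ are positive. By monotonicity, $\gamma_k$ lies between $\underline\gamma=\zeta_3$ and $\bar\gamma=\max\{\zeta_2/r,\zeta_3\}$. The three-term form goes back to Zhang, Zhou and Li [22].

The correction $n_k$ is a skew-symmetric matrix applied to $F_k$. It cancels from the descent condition, and the analysis in [7] otherwise uses only its size, so that analysis holds for either sign. Yet rotation is what makes (3) necessary in the first place. This suggests our question: *can the skew-symmetric correction replace the projection?* In other words, when does the plain iteration
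$$x_{k+1}=x_k+t_kd_k \tag{6}$$
converge? For $\Phi=\mathbf R^n$, and systems that have a solution, we obtain the following answers.

1. For $\theta\ge0$, no choice of positive steps works for all monotone systems (Theorem 3).
2. A constant step that works for all $L$-Lipschitz monotone systems exists if and only if $\theta<-\bar\gamma/2$ (Corollary 1). Small constant steps give $\|F_N\|=O(N^{-1/2})$. When $\mu>0$, a suitable step gains a digit in $O((L+r)/\mu)$ iterations, whereas $\theta\ge0$ can require order $(L/\mu)^2$ (Theorems 2 and 3).
3. For $\theta<-\bar\gamma$, a backtracking rule gives convergence of the whole sequence without Lipschitz continuity (Theorem 1). With the values of $r,\zeta_1,\zeta_2,\zeta_3$ used in [7], one may take $\theta=-1$.
4. A truncated variant converges for all $t<1/L$, and no direction with $F_k^Td_k\le-\|F_k\|^2$ has a larger range (Theorem 4).

We know of no earlier CG-type direction that has been shown to solve general monotone equations without a step like (3).

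The closest work concerns methods with one evaluation per iteration. To first order, the reversed correction is the part orthogonal to $F_k$ of the optimistic term of Popov [16]; see also [12, 13]. Our rates have the orders known for the optimistic method [5, 13], and anchored methods [21] have the better order $1/N$. The adaptive methods in [12, 14] assume local Lipschitz continuity. These results do not cover (4), whose coefficients depend on the iterates and whose momentum term has no fixed sign. Reversed momentum also occurs in the CG method for identity-plus-skew matrices [2, 20] and in games [4]. The variant in item 4 is a truncated form of a recent method of K. Li [9].

Section 2 collects preliminaries. Section 3 presents the reversed scheme and its convergence analysis. Section 4 uses exactly solvable test problems to prove the negative results, and discusses the step size. Section 5 treats convex constraints, and Section 6 concludes.

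## 2 Preliminaries

Throughout, $\|\cdot\|$ is the Euclidean norm and $F$ is continuous and monotone. We use two further conditions.

(i) There is $\tilde x\in\Phi$ with $F(\tilde x)=0$.

(ii) There is $L>0$ with $\|F(x)-F(y)\|\le L\|x-y\|$ for all $x,y$.

Until Section 5 we take $\Phi=\mathbf R^n$, and an iteration stops if $F_k=0$. We start from $n_0=0$ and $d_0=-\gamma_0F_0$ with $\gamma_0=\bar\gamma$, which differs from [7] only by a rescaling of $t_0$. Unless rule (5) is mentioned, $\gamma_k$ may be any sequence in an interval $[\underline\gamma,\bar\gamma]\subset(0,\infty)$, and $r=0$ or $\zeta_1=0$ is allowed.

The projection onto $\Phi$ satisfies
$$(x-P_\Phi(x))^T(x-v)\ge\|x-P_\Phi(x)\|^2,\qquad\forall v\in\Phi. \tag{7}$$
The norm of the matrix $dy^T-yd^T$ is the area of the parallelogram spanned by $d$ and $y$. Hence
$$\|(f^Ty)d-(f^Td)y\|\le\|f\|\|y\|\|d\|. \tag{8}$$
By Minty's theorem [1], $(I+hF)^{-1}$ is defined on $\mathbf R^n$ and nonexpansive for each $h>0$. The Yosida approximation $Y=F\circ(I+hF)^{-1}$ satisfies
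$$Y(x+hF(x))=F(x),\qquad (Y(v)-Y(v'))^T(v-v')\ge h\|Y(v)-Y(v')\|^2, \tag{9}$$
and it is $L$-Lipschitz under (ii).

## 3 Motivation, algorithm and global convergence of the reversed scheme

We begin with a heuristic, which the proofs do not use. Let $F(x)=Ax$ and $\gamma_k=1$, and let the step $t$ be small. Then $d_{k-1}\approx-F_k$ and $y_{k-1}\approx-tAF_k$. Apart from a small multiple of $F_k$, formula (4) gives $d_k\approx-(F_k+\theta tAF_k)$. The implicit, or proximal, direction is $-(I+tA)^{-1}F_k\approx-(F_k-tAF_k)$. So the LS correction contains the right information with the opposite sign.

In this section we therefore assume $\nu=-\theta>0$.

**Note.** For every $\theta$ we have $F_k^Tn_k=0$, and so
$$F_k^Td_k=-\gamma_k\|F_k\|^2. \tag{10}$$
Under (6), $s_{k-1}$ is parallel to $d_{k-1}$. Hence $\bar y_{k-1}$ may be replaced by $y_{k-1}$ in the numerator of (4).

We consider positive steps that satisfy
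$$\|F(x_k+t_kd_k)-F_k+rt_kd_k\|\le\epsilon\|F_k\| \tag{11}$$
and
$$\tau_-t_k\le t_{k+1}\le\tau_+t_k, \tag{12}$$
where $0\le\tau_-\le1\le\tau_+$. The parameters are called *admissible* if
$$\begin{aligned}
\delta&=\sqrt2\,\epsilon\max\{1,\ \zeta_1,\ \nu\tau_+/\underline\gamma\}\le\tfrac13,\\
c_1&=(1-2\delta)(\nu+\underline\gamma)-(1+2\delta)\nu\tau_+>0,\\
c_2&=(1-2\delta)\nu(1+\tau_-)-(1+2\delta)\bar\gamma>0.
\end{aligned} \tag{13}$$
All sufficiently small $\epsilon>0$ are admissible in the two cases that we need:

- constant steps, with $\tau_-=\tau_+=1$ and $\nu>\bar\gamma/2$;
- backtracking, with $\tau_-=0$, $\tau_+<1+\underline\gamma/\nu$ and $\nu>\bar\gamma$.

**Algorithm 1. Reversed Liu-Storey method**

**Step 0:** Choose $x_0$, $\beta_0>0$, $\rho\in(0,1)$ and admissible parameters with $\tau_-=0$. Set $k=0$.

**Step 1:** If $F_k=0$, stop. Otherwise compute $d_k$ from (4) with $\theta=-\nu$.

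**Step 2:** Let $t_k$ be the largest of the numbers $\beta_k\rho^m$, $m=0,1,\dots$, that satisfies (11).

**Step 3:** Set $x_{k+1}=x_k+t_kd_k$ and $\beta_{k+1}=\tau_+t_k$.

**Step 4:** Increase $k$ by one and return to Step 1.

The experiments in [7] use $r=1$, $\zeta_1=\zeta_2=0.5$ and $\zeta_3=0.6$, so that $\gamma_k\equiv0.6$. With these values, $\theta=-1$, $\tau_+=1.1$ and $\epsilon=0.03$ are admissible.

**Lemma 1.** Let the parameters be admissible, and let (6) and (11) hold at the iterations $0,\dots,k-1$, where $k\ge1$. Then
$$n_k=-b_ky_{k-1}+m_kd_{k-1},\qquad (1-\delta)\nu\le b_k\le\nu,\qquad |m_k|\le\delta/\tau_+, \tag{14}$$
and
$$\|n_k\|\le\min\{\gamma_k\|F_k\|,\ 2\nu\|y_{k-1}\|\},\qquad\|d_k\|\le\sqrt2\,\gamma_k\|F_k\|. \tag{15}$$

*Proof.* The bound on $\|d_k\|$ holds for $k=0$, so by induction we may assume it for $k-1$. Monotonicity and (11) give
$$\|y_{k-1}\|\le\|\bar y_{k-1}\|\le\epsilon\|F_{k-1}\|.$$
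In particular, $\|F_k\|\le(1+\epsilon)\|F_{k-1}\|\le\sqrt2\|F_{k-1}\|$. Also,
$$\zeta_1\|\bar y_{k-1}\|\|d_{k-1}\|\le\delta\gamma_{k-1}\|F_{k-1}\|^2,$$
so (10) yields $D_k=\gamma_{k-1}\|F_{k-1}\|^2$.

Since $F_k^Td_{k-1}=y_{k-1}^Td_{k-1}-D_k$, the representation in (14) holds with
$$b_k=\nu\Big(1-\frac{y_{k-1}^Td_{k-1}}{D_k}\Big),\qquad m_k=-\nu\frac{F_k^Ty_{k-1}}{D_k}.$$
Here $0\le y_{k-1}^Td_{k-1}\le\sqrt2\,\epsilon D_k$ and $|m_k|\le\sqrt2\,\epsilon\nu/\underline\gamma$. This proves (14).

By (8),
$$\|n_k\|\le\sqrt2\,\nu\,\frac{\|F_k\|\|y_{k-1}\|}{\|F_{k-1}\|},$$
which gives both bounds on $\|n_k\|$. The bound on $\|d_k\|$ follows because $n_k\perp F_k$. □

The next lemma is the main step. Auxiliary sequences that absorb a constant momentum are standard [3]. Here the weights depend on the future iterates, and the orthogonality $F_k^Tn_k=0$ turns the auxiliary recursion into a hyperplane projection.

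**Lemma 2.** Let the parameters be admissible, and let an infinite sequence satisfy (6), (11) and (12). Put $b_0=\nu$ and
$$w_k=t_k+\sum_{j>k}t_jm_{k+1}\cdots m_j,\qquad a_k=w_kb_k,\qquad u_k=x_k+w_kn_k+a_kF_k.$$
Then, with $\lambda_k=a_k+w_k\gamma_k-a_{k+1}$,
$$u_{k+1}=u_k-\lambda_kF_k,\qquad F_k^T(u_k-x_k)=a_k\|F_k\|^2, \tag{16}$$
and
$$\lambda_k\ge c_1t_k,\qquad 2a_k-\lambda_k\ge c_2t_k. \tag{17}$$

*Proof.* By (12) and (14), the series converges absolutely and $|w_k-t_k|\le t_k\delta/(1-\delta)$. With the bounds on $b_k$, this gives
$$\frac{w_k}{t_k},\ \frac{a_k}{\nu t_k}\in[1-2\delta,\ 1+2\delta]. \tag{18}$$
Inequalities (17) follow from (12), (13) and (18).

Next, $m_{k+1}w_{k+1}=w_k-t_k$, and (14) gives $n_{k+1}+b_{k+1}F_{k+1}=b_{k+1}F_k+m_{k+1}d_k$. Therefore
$$\begin{aligned}
u_{k+1}&=x_k+t_kd_k+a_{k+1}F_k+(w_k-t_k)d_k\\
&=x_k+w_kn_k+(a_{k+1}-w_k\gamma_k)F_k=u_k-\lambda_kF_k.
\end{aligned}$$
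The second identity in (16) follows from $F_k^Tn_k=0$. □

Thus $u_{k+1}$ is obtained from $u_k$ by exactly the step (3), with $x_k$ as the trial point and with relaxation factor $\lambda_k/a_k\in(0,2)$.

**Lemma 3.** Let (i) and the hypotheses of Lemma 2 hold. There are $c,C>0$, depending only on $\nu,\underline\gamma,\bar\gamma$ and on positive lower bounds for $c_1,c_2$, such that every solution $\tilde x$ satisfies
$$\sum_{k\ge0}\Big(2c_1t_kF_k^T(x_k-\tilde x)+c_1c_2t_k^2\|F_k\|^2\Big)\le\|u_0-\tilde x\|^2, \tag{19}$$
$$\|u_k-x_k\|\le Ct_k\|F_k\|,\qquad\|x_k-\tilde x\|\le C\|u_k-\tilde x\|, \tag{20}$$
$$\|u_{k+1}-\tilde x\|^2\le(1-c\mu t_k)\|u_k-\tilde x\|^2. \tag{21}$$
In particular, $\{x_k\}$ is bounded. If $\liminf\|F_k\|=0$, it converges to a solution.

*Proof.* By (16),
$$\|u_k-\tilde x\|^2-\|u_{k+1}-\tilde x\|^2=2\lambda_kF_k^T(x_k-\tilde x)+\lambda_k(2a_k-\lambda_k)\|F_k\|^2. \tag{22}$$
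Both terms on the right are nonnegative. Summing and using (17) gives (19).

The first bound in (20) follows from (15) and (18). Moreover, $F_k^T(u_k-\tilde x)\ge a_k\|F_k\|^2$, so $t_k\|F_k\|\le3\|u_k-\tilde x\|/\nu$. This gives the second bound.

By (2) and (11), $\mu t_k\underline\gamma\|F_k\|\le\|y_k\|\le\|F_k\|$, so $\mu t_k\le1/\underline\gamma$. Hence
$$\mu t_k\|u_k-\tilde x\|^2\le2t_kF_k^T(x_k-\tilde x)+2C^2\underline\gamma^{-1}t_k^2\|F_k\|^2.$$
Together with (17) and (22), this proves (21).

Finally, (19) and (20) give $u_k-x_k\to0$. If $\liminf\|F_k\|=0$, some solution $\bar x$ is a limit point of $\{u_k\}$. Since $\|u_k-\bar x\|$ is nonincreasing, both sequences converge to $\bar x$. □

**Theorem 1.** Let (i) hold. Then Algorithm 1 is well defined, and its iterates converge to a solution of (1). If (ii) also holds, then
$$t_k\ge t_{\min}=\min\Big\{\beta_0,\ \frac{\rho\epsilon}{\sqrt2\,\bar\gamma(L+r)}\Big\},$$
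and the number of rejected trial points up to iteration $N$ is at most
$$\frac{N\log\tau_++\log(\beta_0/t_{\min})}{\log(1/\rho)}.$$

*Proof.* We may assume $F_0\ne0$. Step 2 terminates by continuity, and (11) gives $\|F_{k+1}\|\ge(1-\epsilon)\|F_k\|>0$. Thus the sequence is infinite and Lemma 3 applies.

Suppose that $\inf_k\|F_k\|>0$. The sequences $\{x_k\}$ and $\{d_k\}$ are bounded. By uniform continuity on bounded sets, there is $\hat t>0$ such that every step in $(0,\hat t\,]$ passes (11) at every iteration. Since $\tau_+\ge1$, induction gives $t_k\ge\min\{\beta_0,\rho\hat t\}$. This contradicts (19). Hence $\liminf\|F_k\|=0$, and Lemma 3 gives convergence.

Under (ii), the bound (15) allows $\hat t=\epsilon/(\sqrt2\,\bar\gamma(L+r))$. If $M$ trial points have been rejected, then $t_N=\beta_0\tau_+^N\rho^M$, which gives the last claim. □

In particular, under (ii) and with $\tau_+=1$, all but finitely many iterations use a single evaluation of $F$. We now turn to constant steps.

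**Theorem 2.** Let $\theta<-\bar\gamma/2$. There are $t_*,c,C>0$, depending only on $\theta,\underline\gamma,\bar\gamma,\zeta_1$, with the following property. If (i) and (ii) hold and $t_k\equiv t\in(0,\,t_*/(L+r)]$, then (6) converges to a solution. Moreover, for every solution $\tilde x$ and every $N\geq 0$,
$$\|F_N\|\le\frac{C\|x_0-\tilde x\|}{t\sqrt{N+1}},\qquad\|x_N-\tilde x\|^2\le C(1-c\mu t)^N\|x_0-\tilde x\|^2. \tag{23}$$

*Proof.* Assume $F_0\neq0$. Put $\epsilon=\sqrt2\,\bar\gamma(L+r)t$ and $\tau_\pm=1$. In this proof $C$ denotes constants with the stated dependence, and we reduce $t_*$ finitely many times.

For small $t_*$ the parameters are admissible, with $c_1\ge\underline\gamma/2$ and $c_2\ge\nu-\bar\gamma/2$. By (15) and (ii), condition (11) holds at every iteration, by induction. Lemma 3 applies, and $\|u_0-\tilde x\|\le C\|x_0-\tilde x\|$. It gives convergence, the second bound in (23), and
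$$\sum_{k\ge0}\|F_k\|^2\le Ct^{-2}\|x_0-\tilde x\|^2.$$
So it suffices to prove that $\|F_N\|\le2\|F_j\|$ whenever $j\le N$.

Let $Y$ be as in (9), with $h=\nu t$. In this proof set $F_{-1}=F_0$ and $y_{-1}=y_{-2}=0$. Define
$$v_k=x_k+\nu tF_{k-1},\qquad Y_k=Y(v_k),\qquad\Delta_k=Y_{k+1}-Y_k.$$
Since $F_k=Y(v_k+\nu ty_{k-1})$, we have
$$\|F_k-Y_k\|\le C\epsilon\|y_{k-1}\|. \tag{24}$$
Insert (14) and $d_{k-1}=-\gamma_{k-1}F_k+\gamma_{k-1}y_{k-1}+n_{k-1}$ into $v_{k+1}-v_k=td_k+\nu ty_{k-1}$. This gives
$$v_{k+1}-v_k=-t\ell_k(Y_k+e_k),$$
where $\ell_0=\gamma_0$, $e_0=0$ and, for $k\ge1$,
$$\ell_k=\gamma_k+m_k\gamma_{k-1},\qquad e_k=F_k-Y_k-\frac{(\nu-b_k+m_k\gamma_{k-1})y_{k-1}+m_kn_{k-1}}{\ell_k}.$$
Fix $\kappa>0$ with $(1+\kappa)\bar\gamma<2\nu$. For small $t_*$ we have $\underline\gamma/2\le\ell_k\le2\nu/(1+\kappa)$. By (14), (15) and (24),
$$\|e_k\|\le C\epsilon(\|y_{k-1}\|+\|y_{k-2}\|).$$
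The inequality in (9) reads $-\ell_k\Delta_k^T(Y_k+e_k)\ge\nu\|\Delta_k\|^2$. Therefore
$$\|Y_{k+1}\|^2-\|Y_k\|^2\le-\kappa\|\Delta_k\|^2+2\|\Delta_k\|\|e_k\|\le-\frac\kappa2\|\Delta_k\|^2+\frac2\kappa\|e_k\|^2.$$
By (24), $\|y_k\|\le\|\Delta_k\|+C\epsilon(\|y_k\|+\|y_{k-1}\|)$. For small $t_*$ this implies $\|y_k\|^2\le2\|\Delta_k\|^2+C\epsilon^2\|y_{k-1}\|^2$. Combining these bounds,
$$\|Y_{k+1}\|^2+\frac\kappa4\|y_k\|^2\le\|Y_k\|^2+C\epsilon^2\big(\|y_{k-1}\|^2+\|y_{k-2}\|^2\big).$$
Once $C\epsilon^2\le\kappa/8$, the quantity
$$V_k=\|Y_k\|^2+\frac\kappa4\|y_{k-1}\|^2+\frac\kappa8\|y_{k-2}\|^2$$
is nonincreasing. Both $\|y_{k-1}\|$ and $\|y_{k-2}\|$ are at most $C\epsilon\|F_k\|$. With (24), this gives $\frac12\|F_k\|^2\le V_k\le2\|F_k\|^2$ for small $t_*$. Hence $\|F_N\|^2\le2V_N\le2V_j\le4\|F_j\|^2$. □

## 4 Test problems and discussions

We report no numerical experiments. Instead we use a family of problems on which the iterates can be written down exactly.

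**Problem 4.1.** Identify $\mathbf R^2$ with $\mathbf C$, and let $F(x)=\xi x$, where $\xi=\mu+i\omega$ and $\mu\ge0$. This map satisfies (2), has Lipschitz constant $|\xi|$, and vanishes at $0$.

For $f,d\in\mathbf C$ we have $(f^T(id))d-(f^Td)\,id=-i|d|^2f$. Since $y_{k-1}=t_{k-1}\xi d_{k-1}$, formula (4) becomes
$$d_k=-(\gamma_k-iq_k)F_k,\qquad q_0=0,\qquad q_k=-\theta\,\omega t_{k-1}\frac{\|d_{k-1}\|^2}{D_k}. \tag{25}$$
Thus $x_{k+1}=\big(1-t_k\xi(\gamma_k-iq_k)\big)x_k$, and
$$\frac{\|x_{k+1}\|^2}{\|x_k\|^2}=1-2t_k(\mu\gamma_k+\omega q_k)+t_k^2|\xi|^2(\gamma_k^2+q_k^2). \tag{26}$$

**Theorem 3.** Apply (6) to Problem 4.1 with $\omega>0$, $|\xi|=L$ and $x_0\ne0$.

(a) Let $\theta\ge0$. For arbitrary positive $t_k$ and $\gamma_k$, and arbitrary positive denominators $D_k$ in (4),
$$\|x_N\|^2\ge(1-\mu^2/L^2)^N\|x_0\|^2.$$

(b) Let $-\bar\gamma/2\le\theta<0$ and $\mu=0$. Let $\gamma_k$ be given by (5), or let $\gamma_k\equiv\bar\gamma$. Then $\|x_k\|$ is nondecreasing for every constant step $t>0$.

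*Proof.* (a) Here $q_k\le0$, so the argument of $\xi(\gamma_k-iq_k)$ lies in $[\arg\xi,\pi)$. The distance from $1$ to a ray with such an argument is at least $\sin\arg\xi=\omega/L$. Hence $\|x_{k+1}\|\ge(\omega/L)\|x_k\|$.

(b) Since $s_k^Ty_k=0$, rule (5) also gives $\gamma_k=\bar\gamma$. With $\nu=-\theta$, formula (25) becomes
$$q_k=\min\Big\{\frac{\nu tL}{\bar\gamma}(\bar\gamma^2+q_{k-1}^2),\ \frac{\nu L}{\zeta_1\sqrt{L^2+r^2}}\Big\},$$
where the second entry is omitted if $\zeta_1=0$. The right side is positive and nondecreasing in $q_{k-1}\ge0$. As $q_0=0$, the sequence $\{q_k\}$ is nondecreasing. Since $2\nu\le\bar\gamma$, it follows that $2q_k\le tL(\bar\gamma^2+q_k^2)$. The ratio (26) is therefore at least $1$. □

Theorems 2 and 3 together give the exact threshold.

**Corollary 1.** Fix $L>0$, $n\ge2$ and the parameters in (4) and (5). There is a constant step $t>0$ for which (6) converges to a solution, from every starting point and for every monotone $F$ satisfying (i) and (ii), if and only if
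$$\theta<-\tfrac12\max\{\zeta_2/r,\ \zeta_3\}.$$

The order $N^{-1/2}$ in (23) cannot be improved for this scheme. Take $\mu=0$ and $\omega=1/(t\sqrt N)$ with $N$ large. By (15) and (25), $0\le q_k\le2\nu\bar\gamma t\omega$. Hence $\|x_{k+1}\|\ge(1-2\nu\bar\gamma/N)\|x_k\|$, and $\|F_N\|$ is at least a constant multiple of $\|x_0\|/(t\sqrt N)$.

### 4.1 The largest step size

The constant $t_*$ in Theorem 2 is not optimized, and we do not know the exact range of steps for (4). We can find it for a simpler direction. Put $F_{-1}=0$, $g_k=F_k^TF_{k-1}/\|F_k\|^2$ and $g_k^+=\max\{g_k,0\}$, and define
$$d_k=-y_{k-1}-\varsigma g_k^+F_k,\qquad 0<\varsigma<2. \tag{27}$$
For $\varsigma=1$ this reads
$$d_k=-\max\Big\{1,\frac{F_k^Ty_{k-1}}{\|F_k\|^2}\Big\}F_k+\frac{(F_k^Ty_{k-1})F_k-\|F_k\|^2y_{k-1}}{\|F_k\|^2}.$$
It has the form (4) with $\theta=-1$ and $r=0$, with $-F_k$ in place of $d_{k-1}$ and $\|F_k\|^2$ in place of $D_k$.

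With $\varsigma=1$ and $g_k$ in place of $g_k^+$, the iteration generates the evaluation points of the single-call Polyak-type extragradient method [9, Algorithm 1]. The truncation suspends the projection while the hyperplane fails to separate. The inner loop of the hybrid method in [15] serves a similar purpose.

**Theorem 4.** (a) Let (i) and (ii) hold, and let $t_k\equiv t\in(0,1/L)$. Then (6) with the direction (27) converges to a solution, and
$$\sum_{k\ge0}\|F_k\|^2\le\frac{9\|x_0-\tilde x\|^2}{\varsigma(2-\varsigma)\,t^2(1-tL)^2}.$$

(b) For $\varsigma\ge1$, the direction (27) satisfies $F_k^Td_k\le-\|F_k\|^2$. If $t_k\equiv t\ge1/L$, no sequence of directions with this property solves Problem 4.1 with $\xi=iL$ from $x_0\ne0$.

*Proof.* (a) Put $u_k=x_k+tF_{k-1}$ and $\eta_k=g_k^+\|F_k\|$. Then $u_0=x_0$ and $u_{k+1}=u_k-\varsigma tg_k^+F_k$. Monotonicity gives $F_k^T(u_k-\tilde x)\ge tg_k\|F_k\|^2$, so
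$$\|u_{k+1}-\tilde x\|^2\le\|u_k-\tilde x\|^2-\varsigma(2-\varsigma)t^2\eta_k^2.$$
Thus $\sum\eta_k^2\le E^2$, where $E=\|x_0-\tilde x\|/(t\sqrt{\varsigma(2-\varsigma)})$. Furthermore,
$$\|y_k\|\le tL(\|y_{k-1}\|+\varsigma\eta_k),\qquad\|y_{-1}\|=\|F_0\|\le tLE.$$
Let $S=(\sum_{k=0}^N\|y_{k-1}\|^2)^{1/2}$. Minkowski's inequality gives $S\le tL(E+S+\varsigma E)$.

The identity $\|F_k\|^2=g_k\|F_k\|^2+F_k^Ty_{k-1}$ gives $\|F_k\|\le\eta_k+\|y_{k-1}\|$. Hence
$$\Big(\sum_{k=0}^N\|F_k\|^2\Big)^{1/2}\le E+S\le\frac{1+\varsigma tL}{1-tL}E\le\frac{3E}{1-tL}.$$
If the iteration does not stop, then $F_k\to0$ and $u_k-x_k\to0$. Convergence follows as in Lemma 3.

(b) We have $F_k^Td_k=-(1-g_k+\varsigma g_k^+)\|F_k\|^2\le-\|F_k\|^2$. For $\xi=iL$ we have $F_k^Tx_k=0$. Any direction with the stated property therefore gives
$$\|x_{k+1}\|\ge\frac{|F_k^Tx_{k+1}|}{\|F_k\|}\ge t\|F_k\|=tL\|x_k\|.\qquad\square$$

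By comparison, the optimistic direction $-y_{k-1}-F_k$ fails on a rotation once $tL>1/\sqrt3$; see, for example, [17]. In fact no method with fixed coefficients has the range of Theorem 4.

To compare methods, we use the number $h$ for which the displacement per iteration is $-hF$ when $F$ is constant. For (27) it is $h=\varsigma t$, which may be any number in $(0,2/L)$. The next bound is included only for this comparison. Its argument is classical in the theory of multistep methods [6], and the constant of the half-disk appears in [18].

**Proposition 1.** Consider $x_{k+1}=\sum_{j=0}^p(\alpha_jx_{k-j}-\sigma_jF_{k-j})$ with real constants, where $\sum\alpha_j=1$ and $h=\sum\sigma_j/\sum(j+1)\alpha_j\in(0,\infty)$. If all its sequences are bounded on Problem 4.1 whenever $|\xi|\le L$, then $hL\le4/(3\sqrt3)<0.77$.

*Proof.* Scale so that $L=1$, and let $H=\{\xi:\operatorname{Re}\xi\ge0,\ |\xi|\le1\}$. Put
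$$\varphi(z)=-\frac{z^{p+1}-\sum\alpha_jz^{p-j}}{\sum\sigma_jz^{p-j}}.$$
If $|z|>1$, then $\varphi(z)\notin H$, since otherwise $x_k=z^k$ would be an unbounded sequence of the method. Also, $\varphi(\infty)=\infty$.

The map $\xi\mapsto i(\xi-i)/(\xi+i)$ sends the complement of $H$ in the Riemann sphere onto the sector $0<\arg<3\pi/2$. Let $v(\xi)$ be its power $2/3$. Then $\psi=(v-e^{i\pi/3})/(v-e^{-i\pi/3})$ maps this complement onto the unit disk, with $\psi(\infty)=0$. The Schwarz lemma gives $|\psi(\varphi(z))|\le1/|z|$.

For $s>0$ and $a=\frac23\arctan s$,
$$|\psi(-s)|=\frac{\sin(\pi/3-a)}{\sin(\pi/3+a)}=1-\frac{4s}{3\sqrt3}+O(s^2).$$
Since $\varphi(1+s)=-s/h+O(s^2)$, letting $z=1+s\downarrow1$ proves the claim. □

This comparison concerns the range of stable steps. It does not assert a better worst-case rate.

## 5 Application to convex constrained systems

We return to a general closed convex set $\Phi$ and use the usual penalty
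$$\hat F(x)=F(x)+x-P_\Phi(x).$$
This map is continuous and monotone, and it is $(L+1)$-Lipschitz under (ii). As in [7], $F$ may be evaluated outside $\Phi$.

**Theorem 5.** Let (i) hold.

(a) Algorithm 1, applied to $\hat F$, converges to a solution of (1).

(b) Let (ii) hold and $\theta<-\bar\gamma/2$. Apply (4) and (6) to $\hat F$ with a constant step $0<t\le t_*/(L+1+r)$. Then the feasible points $p_k=P_\Phi(x_k)$ converge to a solution of (1), and
$$\sum_{k\ge0}\|F(p_k)\|^2\le K\|x_0-\tilde x\|^2,\qquad\|F(p_N)\|\le\frac{K\|x_0-\tilde x\|}{(N+1)^{1/4}}.$$
The constant $K$ depends on $L$, $t$ and the parameters, but not on $n$ or $\Phi$.

*Proof.* By (2) and (7),
$$\hat F(x)^T(x-\tilde x)\ge\|x-P_\Phi(x)\|^2. \tag{28}$$
Every zero of $\hat F$ therefore lies in $\Phi$, where $\hat F=F$. So the zeros of $\hat F$ are exactly the solutions of (1), and the convergence statements follow from Theorems 1 and 2.

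For the rates, note that
$$\|F(p_k)\|\le\|\hat F(x_k)\|+(L+1)\|x_k-p_k\|.$$
By (19) and (28), the squares of both terms on the right have sum at most $K\|x_0-\tilde x\|^2$. This gives the first bound. By (23) and (28),
$$\|x_N-p_N\|^2\le\|\hat F(x_N)\|\|x_N-\tilde x\|\le\frac{K\|x_0-\tilde x\|^2}{\sqrt{N+1}}.$$
Together with (23), this gives the second bound after enlarging $K$. □

## 6 Conclusion

The sign of the three-term LS correction is invisible to the descent condition, but it decides whether the hyperplane projection is needed. With the published sign, no positive step sizes can replace the projection. With the reversed sign, a weight above $\bar\gamma/2$ and small constant steps, the correction performs the projection implicitly.

Two limitations remain. The exact range of steps is known only for the direction (27). Also, the test (11) keeps the ratio $\|F_{k+1}\|/\|F_k\|$ at or above $1-\epsilon$, so we make no claim that Algorithm 1 is faster in practice than the method of [7].
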